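# Sharp convergence rates of a Dai-Liao-style hybrid conjugate gradient method for smooth nonconvex optimization with bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan et al. proved that their improved Dai-Liao-style hybrid conjugate gradient method, with the standard Wolfe line search, satisfies $\liminf\|\nabla f(x_k)\|=0$ when the level set is bounded and the gradient is Lipschitz. The usual complexity bound for such methods is $O(\varepsilon^{-2})$. In this work, we fix the dimension $n\ge2$, keep the bounded level set, and let $f$ have Hölder smoothness of order $r\ge2$, where $r=2$ means a Lipschitz gradient. We prove that only $O(\varepsilon^{-\alpha})$ iterates of the unchanged method have gradient norm above $\varepsilon$. The exponent is explicit, equals $\min\{2,1+\frac{n-2}{r-1}\}$ for $r\ge3$, and is below $2$ exactly when $r>\max\{2,n-1\}$. For $C^\infty$ functions, the best gradient norm is therefore at most $k^{-1+o(1)}$, without convexity or a Łojasiewicz inequality. The proof strengthens the Zoutendijk condition for all descent methods with Wolfe steps. If the Armijo parameter is below $1/2$ and the Dai-Liao parameter is positive, the exponent is exact in the worst case over functions and admissible steps. Finally, if $r\ge3$ and the Hessian has a known global Lipschitz constant, a restart based on gradient differences gives $O(\varepsilon^{-1/2-(n-1)/(r-1)})$ iterations.

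**KEYWORDS** conjugate gradient method, Wolfe line search, Zoutendijk condition, worst-case complexity, quantitative Sard theorem

**MSC CLASSIFICATION** 65K05, 90C26, 90C30, 90C60

## 1 | INTRODUCTION

### 1.1 | Conjugate gradient method

We study the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $n\ge2$ and $f$ is continuously differentiable and possibly nonconvex. Write $\omega_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$. A line search method sets $x_{k+1}=x_k+l_kd_k$ with $l_k>0$. The standard Wolfe conditions are
$$f(x_{k+1})\le f(x_k)+\sigma_1l_k\omega_k^\top d_k,\qquad \omega_{k+1}^\top d_k\ge\sigma_2\omega_k^\top d_k,\tag{1}$$
where $0<\sigma_1<\sigma_2<1$.

A conjugate gradient (CG) method forms $d_k$ by adding a multiple of $d_{k-1}$ to $-\omega_k$. Dai and Liao [1] introduced a correction to this multiple that is proportional to $\omega_k^\top s_{k-1}$. Jian et al. [2] proposed a hybrid coefficient, and Aminifard and Babaie-Kafaki [3] combined the two ideas. Building on these works, Yuan et al. [4] defined the iDLHCG method by $d_0=-\omega_0$ and
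$$d_k=-\omega_k+\beta_k^{\rm iDLHCG}d_{k-1},\qquad \beta_k^{\rm iDLHCG}=\max\{0,\min\{\beta_k^{\rm idlhcg},\beta_k\}\},\tag{2}$$
where $\beta_k$ is arbitrary. With its denominator written out, their coefficient is
$$\beta_k^{\rm idlhcg}=\frac{\|\omega_k\|^2-\max\Big\{\frac{\|\omega_k\|}{\|d_{k-1}\|}\omega_k^\top d_{k-1},\frac{\|\omega_k\|}{\|\omega_{k-1}\|}\omega_k^\top\omega_{k-1},0\Big\}-t\max\{0,\omega_k^\top s_{k-1}\}}{\nu\|\omega_k\|\|d_{k-1}\|+\max\{0,\omega_k^\top d_{k-1}\}},\tag{3}$$
with $t\ge0$ and $\nu>1$. Their global convergence theorem [4, Theorem 1] gives $\liminf\|\omega_k\|=0$ if the initial level set is bounded and $\nabla f$ is Lipschitz near it.

### 1.2 | Worst-case complexity

Let $\theta_k$ be the angle between $d_k$ and $-\omega_k$. The proof in [4] rests on the Zoutendijk condition [5],
$$\sum_k\cos^2\theta_k\,\|\omega_k\|^2<\infty .\tag{4}$$
When $\cos\theta_k$ is bounded away from zero, the same argument gives $\|\omega_k\|\le\varepsilon$ within $O(\varepsilon^{-2})$ iterations. Recent analyses of restarted CG methods obtain this order as well [6, 7]. Cartis et al. [8] showed that the exponent $2$ is sharp for steepest descent, using examples with unbounded iterates. Gratton et al. [9] refined $O(\varepsilon^{-2})$ to an asymptotic $o(\varepsilon^{-2})$.

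Smaller exponents are known for other algorithms. Carmon et al. [10] obtained the dimension-free exponents $7/4$ and $5/3$, up to logarithms, under Lipschitz second and third derivatives, respectively. See [11] for dimension-free lower bounds. Cubic regularization has exponent $3/2$ [12], also with finite differences [13], and methods using $p$ derivatives have exponent $(p+1)/p$ [14]. In fixed dimension, methods that search over grids can use fewer evaluations than descent methods [15–17].

For an unchanged descent iteration, stronger conclusions have been drawn from geometric hypotheses. Absil et al. [18] proved convergence of the iterates for analytic functions. Josz [19] obtained an $o(1/k)$ rate for the best gradient norm of the gradient method on definable functions with bounded gradient trajectories. Both use Łojasiewicz-type inequalities, which can fail for $C^\infty$ functions.

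### 1.3 | Motivation and main contributions

These results suggest three questions. (i) On a bounded level set, does smoothness alone make the iDLHCG method faster? (ii) What is its exact worst-case exponent? (iii) Can a restart lower that exponent further?

For smoothness of order $r\ge2$, define
$$\alpha=\alpha(n,r)=\begin{cases}\dfrac{2}{r-1},& n=2,\ 2\le r<3,\\[2mm] 2-\dfrac{(r-2)^2}{r-1},& n=3,\ 2\le r<3,\\[2mm] \min\Big\{2,\,1+\dfrac{n-2}{r-1}\Big\},&\text{otherwise.}\end{cases}\tag{5}$$
Our contributions, all for bounded level sets and fixed $n$, are as follows.

- For every descent method with Wolfe steps, the power $2$ of $\|\omega_k\|$ in (4) can be replaced by any power above $\alpha$ (Theorem 1). The iDLHCG method has only $O(\varepsilon^{-\alpha})$ iterates with $\|\omega_k\|>\varepsilon$, and it needs no knowledge of $r$ (Theorem 2). For $r\ge3$ and $r>2n-3$, this exponent is below those in [10, 12].
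- For $\sigma_1<1/2$ and $t>0$, the exponent $\alpha$ is exact for all $n\ge2$ and $r\ge2$, whatever rule supplies $\beta_k$ (Theorem 3). The worst case is taken over functions and Wolfe steps.
- For $r\ge3$ and a Hessian with a known global Lipschitz constant, a finite-difference cubic restart gives the exponent $\frac12+\frac{n-1}{r-1}$ (Theorem 4). For $r>2n-1$, this is below $(p+1)/p$ for every $p$.

To our knowledge, these rates are new. Their constants depend on $n$, and we make no claim of optimality among all algorithms. In the setting $r=2$ of [4], Theorem 3 shows that the exponent $2$ cannot be lowered.

The upper bounds use Yomdin's quantitative Sard theorem [20, 21]. That tool alone leads to the exponent $1+\frac{n-1}{r-1}$, and Lemma 4 provides the further gain. The examples combine the idea of Whitney's function [22] with the zigzag of steepest descent studied by Akaike [23].

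Section 2 proves the upper bounds, Section 3 constructs the examples, Section 4 treats the restart, and Section 5 concludes.

## 2 | THE HYBRID CG METHOD

### 2.1 | Algorithm framework and properties

We run the method of [4] without a positive stopping tolerance.

**Algorithm 1 (iDLHCG).** Choose $x_0$, $\nu>1$, $t\ge0$ and $0<\sigma_1<\sigma_2<1$. For $k=0,1,\dots$:

1. Stop if $\omega_k=0$.
2. Set $d_0=-\omega_0$ if $k=0$. Otherwise compute $d_k$ from (2)–(3).
3. Take any $l_k>0$ satisfying (1), and set $x_{k+1}=x_k+l_kd_k$.

The following property is contained in [4]. We include its short proof.

**Lemma 1.** *The directions of Algorithm 1 satisfy $\cos\theta_k\ge(\nu-1)/(\nu+1)$.*

*Proof.* The case $k=0$ is clear. The numerator in (3) is at most $\|\omega_k\|^2$, and the denominator is at least $\nu\|\omega_k\|\|d_{k-1}\|$. Hence $\|d_k+\omega_k\|\le\|\omega_k\|/\nu$. It follows that $-\omega_k^\top d_k\ge(1-1/\nu)\|\omega_k\|^2$ and $\|d_k\|\le(1+1/\nu)\|\omega_k\|$. □

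### 2.2 | Convergence analysis

For real $r\ge2$, put $p=\lceil r\rceil-1$. Let $\|F\|_r$ be the largest of the supremum norms of the partial derivatives of $F$ of orders $0,\dots,p$ and the $(r-p)$-Hölder constants of those of order $p$, all taken over $\mathbb R^n$.

**Assumption 1.** The level set $\mathcal L=\{x:f(x)\le f(x_0)\}$ has diameter at most $R$.

**Assumption 2.** Near $\mathcal L$, the function $f$ agrees with a function $F$ satisfying $\|F\|_r\le M$.

Multiplying by a cutoff shows that Assumption 2 only requires smoothness of order $r$ near the compact set $\mathcal L$. In particular, the hypotheses of [4, Theorem 1] imply both assumptions with $r=2$.

All iterates lie in $\mathcal L$, and (1) involves only values and gradients at iterates. We may therefore work with $F$. In this section, $c$ and $C$ denote positive constants depending only on $n,r,R,M,\sigma_1,\sigma_2$.

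We use the following result on polynomials.

**Lemma 2** (Yomdin [20]; see also [21, Chapter 1]). *There is a number $N(n,p)$ with the following property. For every polynomial $P$ of degree at most $p$ on $\mathbb R^n$, every ball $B$ of radius $h$, and every $\delta>0$, the set*
$$\{P(x):x\in B,\ \|\nabla P(x)\|\le\delta\}$$
*is covered by $N(n,p)$ intervals of length $\delta h$.*

Fix $\varepsilon\in(0,1]$ and put $h=\varepsilon^{1/(r-1)}$. Partition $\mathbb R^n$ into a grid of half-open cubes $Q$ of side $h$, with centers $z_Q$. Call $Q$ *active* if it contains a point of $\mathcal L$ at which $\|\nabla F\|\le2\varepsilon$. There are at most $Ch^{-n}$ active cubes. The next lemma is Yomdin's Taylor approximation argument.

**Lemma 3.** *Under Assumption 2, for each cube $Q$, the set $\{F(x):x\in Q,\ \|\nabla F(x)\|\le2\varepsilon\}$ is covered by at most $C$ intervals of length $\varepsilon h$.*

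*Proof.* Let $P$ be the Taylor polynomial of $F$ of degree $p$ at $z_Q$. On $Q$, we have $|F-P|\le Ch^r=C\varepsilon h$ and $\|\nabla F-\nabla P\|\le C\varepsilon$. Apply Lemma 2 with $\delta=C\varepsilon$ on a ball of radius $\sqrt n\,h$ containing $Q$. Enlarge the resulting intervals by $C\varepsilon h$ and subdivide them. □

The next lemma limits the total curvature in active cubes. Suppose that $r>\max\{2,n-1\}$, and put
$$\gamma=\min\{r-2,1\},\qquad \rho=\max\{h,h^{r+1-n}\},\qquad \Lambda_Q=\|\nabla^2F(z_Q)\|.$$
The Hessian of $F$ is $\gamma$-Hölder with constant $C$. Moreover,
$$h\le\rho\le1,\qquad \varepsilon\le h^{1+\gamma},\qquad h^{2-n}\rho^{\gamma-1}/\varepsilon=\varepsilon^{-\alpha}.\tag{6}$$
The last identity is immediate for $r\ge3$. For $r<3$, use $\rho=h$ when $n=2$ and $\rho=h^{r-2}$ when $n=3$.

**Lemma 4.** *Let Assumptions 1 and 2 hold with $r>\max\{2,n-1\}$. There is a constant $A\ge1$, depending only on $n,r,M$, such that the active cubes with $\Lambda_Q>A\rho^\gamma$, which we call stiff, satisfy*
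$$\sum_{Q\ \mathrm{stiff}}\Lambda_Q\le Ch^{1-n}\rho^{\gamma-1}.$$

*Proof.* For a stiff cube, choose $i,j$ with $|\partial_j\partial_iF(z_Q)|\ge\Lambda_Q/n$, and put $u(\tau)=\partial_iF(z_Q+\tau e_j)$. Since $Q$ is active, (6) gives
$$|u(0)|\le2\varepsilon+\sqrt n\,h\Lambda_Q+Ch^{1+\gamma}\le2\sqrt n\,h\Lambda_Q$$
if $A$ is large enough. Increasing $A$ if necessary, we also have
$$|u'(\tau)-u'(0)|\le Ch^\gamma\le\Lambda_Q/(2n)\qquad\text{for }|\tau|\le4n^{3/2}h.$$
Thus $u$ has a zero in this interval. Taking $A\ge2n$, at this zero we have
$$|u'|\ge\Lambda_Q/(2n)\ge\rho^\gamma.\tag{7}$$
Assign the corresponding point to $Q$. Each point is assigned to at most $C$ cubes.

Now fix $i,j$ and a line of cube centers parallel to $e_j$. Let $u$ be the restriction of $\partial_iF$ to this line, and let $\tau_1<\dots<\tau_b$ be its distinct assigned zeros. They lie in an interval of length $C$. By Rolle's theorem, $u'$ vanishes between consecutive zeros. Hence
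$$|u'(\tau_a)|\le C(\tau_{a+1}-\tau_a)^\gamma\qquad(a<b).$$
By (7), $\tau_{a+1}-\tau_a\ge c\rho$. Since $\gamma\le1$, it follows that
$$|u'(\tau_a)|\le C\rho^{\gamma-1}(\tau_{a+1}-\tau_a).$$
Summing, and using $|u'(\tau_b)|\le M$, gives $\sum_a|u'(\tau_a)|\le C\rho^{\gamma-1}$.

There are at most $Ch^{1-n}$ relevant choices of $i$, $j$ and the line. The claim follows from (7). □

We can now strengthen the Zoutendijk condition.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $x_{k+1}=x_k+l_kd_k$, where $\omega_k^\top d_k<0$ and $l_k>0$ satisfies (1). Then*
$$\sum_{k:\ \|\omega_k\|>\varepsilon}\cos^2\theta_k\le C\varepsilon^{-\alpha}\qquad(0<\varepsilon\le1).\tag{8}$$
*Consequently, $\sum_k\cos^2\theta_k\,\|\omega_k\|^\mu<\infty$ for every $\mu>\alpha$.*

*Proof.* Write $f_k=f(x_k)$. Conditions (1) imply
$$f_k-f_{k+1}\ge\sigma_1\cos\theta_k\|\omega_k\|\|s_k\|,\qquad \|\omega_{k+1}-\omega_k\|\ge(1-\sigma_2)\cos\theta_k\|\omega_k\|.\tag{9}$$
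Since $\nabla F$ is Lipschitz and $|F|\le M$, we obtain the classical bound
$$\sum_k\cos^2\theta_k\|\omega_k\|^2\le C.\tag{10}$$
This proves (8) when $r\le\max\{2,n-1\}$, because then $\alpha=2$.

Assume that $r>\max\{2,n-1\}$. For an active cube, put
$$K_Q=\{k:x_k\in Q,\ \varepsilon<\|\omega_k\|\le2\varepsilon\},\qquad \bar\Lambda_Q=\max\{\Lambda_Q,\rho^\gamma\}.$$
By (6), $h\ge\varepsilon/\bar\Lambda_Q$.

Let $k\in K_Q$. If $\|s_k\|\le h$, then $\|\nabla^2F\|\le C\bar\Lambda_Q$ on $[x_k,x_{k+1}]$, so (9) gives $\|s_k\|\ge c\cos\theta_k\,\varepsilon/\bar\Lambda_Q$. This bound also holds if $\|s_k\|>h$. In both cases,
$$f_k-f_{k+1}\ge c\cos^2\theta_k\,\varepsilon^2/\bar\Lambda_Q.\tag{11}$$

Take one of the intervals $I$ from Lemma 3, and any finite set of indices $k\in K_Q$ with $f_k\in I$. Since $f_k$ is decreasing, the decreases $f_k-f_{k+1}$ at all these indices except the last have sum at most $|I|=\varepsilon h$. Using (11) and summing over the intervals, we obtain
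$$\sum_{k\in K_Q}\cos^2\theta_k\le C\Big(1+\frac{h\bar\Lambda_Q}{\varepsilon}\Big)\le\frac{Ch\bar\Lambda_Q}{\varepsilon}.\tag{12}$$
By Lemma 4 and (6), the stiff cubes contribute at most $C\varepsilon^{-\alpha}$ in total. The other active cubes satisfy $\bar\Lambda_Q\le A\rho^\gamma$, and we distinguish two cases.

(i) If $r\ge n$, then $\rho=h$. By (12), these cubes contribute at most $Ch^{1+\gamma-n}/\varepsilon=C\varepsilon^{-\alpha}$.

(ii) If $r<n$, then $\rho=\varepsilon h^{2-n}$. Summing (11) and using $|F|\le M$ bounds their contribution by $C\rho^\gamma/\varepsilon^2=C\varepsilon^{-\alpha}$.

Thus the sum of $\cos^2\theta_k$ over the indices with $\varepsilon<\|\omega_k\|\le2\varepsilon$ is at most $C\varepsilon^{-\alpha}$. Apply this at the levels $2^j\varepsilon\le1$, $j\ge0$, and use (10) for $\|\omega_k\|>1$. This proves (8). Finally, (8) bounds the series with power $\mu$ by $C\sum_{j\ge0}2^{-j(\mu-\alpha)}$. □

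### 2.3 | Convergence rate analysis

The next theorem is the announced improvement of [4, Theorem 1].

**Theorem 2.** *Under Assumptions 1 and 2, every run of Algorithm 1 satisfies*
$$\#\{k:\|\omega_k\|>\varepsilon\}\le C\varepsilon^{-\alpha}\qquad(0<\varepsilon\le1),$$
*where $C$ may also depend on $\nu$. If the run is infinite, then $\omega_k\to0$, the series $\sum_k\|\omega_k\|^\mu$ converges for all $\mu>\alpha$, and*
$$\min_{0\le i<k}\|\omega_i\|\le Ck^{-1/\alpha}.$$
*If $f$ is $C^\infty$ near $\mathcal L$, this minimum is $O(k^{-1+\eta})$ for every $\eta>0$.*

*Proof.* The counting bound and summability follow from Lemma 1 and Theorem 1, and they imply $\omega_k\to0$. For large $k$, choose $\varepsilon$ so that the counting bound equals $k/2$. This gives the rate, with the remaining $k$ covered by the boundedness of $\nabla F$. If $f$ is $C^\infty$ near $\mathcal L$, Assumption 2 holds for every $r$, and $\alpha(n,r)\to1$ as $r\to\infty$. □

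**Remark 1.** Formula (3) enters only through Lemma 1. Theorem 2 therefore holds for every method with Wolfe steps and $\inf_k\cos\theta_k>0$. This includes all CG methods with the sufficient descent and trust region properties.

## 3 | WORST-CASE EXAMPLES

The examples have a long, gently sloping valley folded into a bounded set. We first construct curves whose distant parts are far enough apart to permit smooth interpolation. The notation $\asymp$ means equality up to constant factors.

### 3.1 | Curve construction and properties

**Lemma 5.** *Let $m\ge1$ be an integer and $q\ge\max\{m,2\}$. There is $D_0\ge2$ such that, for all $D\ge D_0$ and integers $K\ge1$, there is a smooth unit-speed curve $\Gamma:[0,S]\to[0,KD]\times[0,D]^{m-1}$ with the following properties.*

*(i) $S\ge cKD^m$ if $q>m$, and $S\ge cK(D/\log D)^m$ if $q=m$.*

*(ii) With $\Delta=\|\Gamma(\tau)-\Gamma(\tilde\tau)\|$,*
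$$|\tau-\tilde\tau|\le C\max\{\Delta,\Delta^q\},\qquad |\tau-\tilde\tau|\le CD^{m-1}(D+\Delta).$$

*(iii) $\|\Gamma^{(j)}\|\le C_j$ for every $j\ge1$.*

*The constants do not depend on $D$ or $K$.*

*Proof.* For $J\ge1$, Hilbert's ordering [24] gives a path through all points of $\{0,\dots,2^J-1\}^m$, visiting each once. It has unit steps, runs from $0$ to $(2^J-1)e_1$, and visits the points of each dyadic subcube consecutively. Concatenate $K$ translates of this path along $e_1$.

Stretch each coordinate axis so that the gap between $i-1$ and $i$ has length $\lceil2^{vm/q}\rceil$. Here the index $v\le J$ of the gap is the largest integer with $2^v\mid i$. Joining consecutive points gives a simple polygonal path with integer vertices and axis-parallel edges. One period has width
$$P_J\asymp\sum_{v=0}^J2^{J-v+vm/q}.$$
This is of order $2^J$ if $q>m$, and of order $J2^J$ if $q=m$. Choose the largest $J$ with $P_J\le D$. Then $2^J\le P_J\asymp D$.

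For $u\le J$, call the box spanned by a stretched dyadic cube of side $2^u$ a $u$-block. Within it, at most $2^{m(u-v)}$ edges cross gaps of index $v$. Since $q\ge2$, the length of the path in a $u$-block is at most
$$C\sum_{v<u}2^{m(u-v)+vm/q}\le C2^{mu}.\tag{13}$$
Each period therefore has length of order $2^{mJ}$. This proves (i) for the polygonal path, and it gives
$$|\tau-\tilde\tau|\le C2^{mJ}(1+\Delta/P_J).\tag{14}$$
The second bound in (ii) follows.

We turn to the first bound. If $\Delta<1$, the two points lie on the same unit edge or on consecutive ones, and the bound is clear. If $\Delta\ge2^{Jm/q}$, it follows from (14) and $q\ge m$.

Otherwise, take the least $u$ with $2^{um/q}>\Delta$. Then $u\le J$ and $2^{mu}\le2^m\Delta^q$. The $u$-blocks are separated by slabs of width greater than $\Delta$. Outside these blocks, the path consists of straight connectors, each crossing one slab. Each block is visited only once, so two blocks are joined by at most one connector.

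Consequently, either the two points lie on one connector, or there is a single block such that each point lies in it or on one of its connectors within distance $\Delta$ of it. By (13),
$$|\tau-\tilde\tau|\le2\Delta+C2^{mu}\le C\Delta^q.$$

Finally, round every corner from the inside, within distance $1/4$ of its vertex, using congruent copies of one smooth arc. This changes lengths and distances by bounded factors and gives (iii). □

We also need coordinates around these curves. Choose an orthonormal normal frame $E(\tau)$ with $E'=-\Gamma'(\Gamma'')^\top E$, and put
$$Y(\tau,w)=\Gamma(\tau)+E(\tau)w,\qquad w\in\mathbb R^{m-1}.$$
For $\|w\|\le1$, the derivatives of $Y$ of each positive order are uniformly bounded, and
$$DY^\top DY=\operatorname{diag}\big((1-(\Gamma'')^\top Ew)^2,I\big)=I+O(\|w\|).\tag{15}$$
There is a constant $c_0\in(0,1]$ such that, for $\|w\|,\|\tilde w\|<c_0$,
$$\|(\tau,w)-(\tilde\tau,\tilde w)\|\le C\max\{\Delta,\Delta^q\},\qquad \Delta=\|Y(\tau,w)-Y(\tilde\tau,\tilde w)\|.\tag{16}$$
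Indeed, if $|\tau-\tilde\tau|$ is below a small constant, then $DY$ is close to one orthogonal matrix between the two points. Otherwise, (ii) bounds $\|\Gamma(\tau)-\Gamma(\tilde\tau)\|$ from below, and this distance is comparable to $\Delta$ when $c_0$ is small.

Hence $Y$ is a diffeomorphism on this tube, and its inverse also has uniformly bounded derivatives.

### 3.2 | Sharpness of the convergence rate

Put $\ell(\varepsilon)=1$ if $r\ge3$ and $r>n-1$, or if $n=2$ and $r>2$. In the remaining cases, put $\ell(\varepsilon)=\log^n(1/\varepsilon)$.

**Theorem 3.** *Fix $n\ge2$, $r\ge2$, $\nu>1$, $t>0$ and $0<\sigma_1<\sigma_2<1$ with $\sigma_1<1/2$. There are $R,M,c,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$, there are $f$ and $x_0$ satisfying Assumptions 1 and 2, and step lengths satisfying (1), for which Algorithm 1 has*
$$\|\omega_k\|>\varepsilon\qquad\text{for all }k\le c\,\varepsilon^{-\alpha}/\ell(\varepsilon),$$
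*whatever the coefficients $\beta_k$ are.*

*Proof.* If $r<n-1$, then $\alpha(n,r)=\alpha(n,n-1)=2$, so the example for smoothness $n-1$ suffices. We may assume $r\ge n-1$.

*Step 1: parameters.* Choose $\kappa>1$ so close to $1$ that
$$\sigma_1(1+\kappa^2)<1,\tag{17}$$
and put $\lambda_0=t(\kappa^2-1)/(\kappa^2+1)$. Let $\eta>0$ be a small constant, independent of $\varepsilon$, to be fixed in Step 4. Put $\delta=\eta^3$, and define $h$ by $\varepsilon=\delta\lambda_0h^{r-1}$. For small $\varepsilon$, we have $h<1$.

In this proof, set $\rho=1$ if $r\ge3$ and $\rho=\max\{h,h^{r+1-n}\}$ if $r<3$. Put $\lambda=\lambda_0\rho^{r-2}$ and $\bar q=\max\{n,r\}$. Then
$$h\le\rho\le1,\qquad \lambda\le\lambda_0,\qquad \varepsilon/\lambda\le\eta^3h,\qquad h^{r+1-n}\rho^{n-1}\le\rho^{\bar q}.\tag{18}$$
The last inequality follows from $h\le\rho$ when $r\ge n$, and from $h^{r+1-n}\le\rho$ when $r<n$. Below, constants $c,C$ may depend on $\eta$, but constants in $O(\cdot)$ do not. None depends on $\varepsilon$.

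*Step 2: the valley.* We use Lemma 5 twice, with a common $D_0$. First take $(m,q,D,K)=(n,\bar q,D_0/\rho,1)$. Let $Y$ be the resulting tube map, and define
$$X(\xi)=(\rho/\delta)\,Y(\delta\xi/\rho)\quad\text{on}\quad \Omega=(0,T)\times(-3D_0\rho,3D_0\rho)^{n-1},$$
where $T$ is the length of the rescaled curve. For small $\eta$, we have $T\ge10D_0\rho$, and $X$ is a diffeomorphism onto a subset of a ball whose radius does not depend on $\varepsilon$. The derivatives of $X$ and $X^{-1}$ of order $j\ge1$ are $O(\rho^{1-j})$. By (15) and (16),
$$DX^\top DX=I+O(\eta^3),\qquad \|\xi-\tilde\xi\|\le C\max\{\Delta,\rho(\Delta/\rho)^{\bar q}\},\tag{19}$$
where $\Delta=\|X(\xi)-X(\tilde\xi)\|$.

Next take
$$(m,q,D,K)=\big(n-1,\ r,\ D_0\rho/h,\ \lfloor T/(D_0\rho)\rfloor-4\big).$$
Scale this second curve by $h$ and translate it by $2D_0\rho e_1$. From now on, $\Gamma:[0,S]\to\mathbb R^{n-1}$ denotes the result, parametrized by arc length. The set $\Gamma\times\{0\}$ lies in $\Omega$, at distance at least $2D_0\rho$ from its boundary. The two length bounds give
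$$S\ge c\,h\,\rho^{-n}(\rho/h)^{n-1}/\ell(\varepsilon)=c\,h^{2-n}/(\rho\,\ell(\varepsilon)).\tag{20}$$
Here the first curve loses a logarithmic factor only if $r\le n$ and $\rho<1$. The second does so only if $r=n-1$, in which case $\rho=1$.

Write $\xi=(\xi',z)$ with $z\in\mathbb R$. In the tube of radius $c_0h$ around $\Gamma$, write $\xi'=\Gamma(\tau)+v$ with $v\perp\Gamma'(\tau)$. For $n=2$, this means $v=0$. Define
$$\varphi(\xi')=-\varepsilon\tau+\frac{\varepsilon}{2h}\|v\|^2,\qquad G(\xi)=\varphi(\xi')+\frac\lambda2z^2.$$
The tube coordinates give $\nabla(\|v\|^2/2)=v$ and
$$\nabla\varphi=-\varepsilon\big(1+O(\|v\|/h)\big)\Gamma'(\tau)+\frac{\varepsilon}{h}v,\qquad D^j\varphi=O(\varepsilon h^{1-j})\quad(j\ge1),\tag{21}$$
where the factor multiplying $\Gamma'(\tau)$ is a scalar.

*Step 3: extension to $\mathbb R^n$.* Let $Z$ be the image under $X$ of the set
$$h\le\tau\le S-h,\qquad \|v\|\le c_0h/2,\qquad |z|\le h.$$
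The formula $\psi(X(\xi))=\varphi(\xi')$ defines a function on a $c_1h$-neighborhood of $Z$, for some constant $c_1\in(0,1)$. There,
$$\|D^j\psi\|\le Ch^{r-j}\qquad(j\ge1).\tag{22}$$
We claim that
$$|\psi(x)-\psi(\tilde x)|\le C\Delta^r\qquad\text{if }x,\tilde x\in Z,\ \Delta=\|x-\tilde x\|\ge c_1h.\tag{23}$$
The terms involving $v$ contribute at most $Ch^r$. If $\Delta\le\rho$, then (19) and the first bound in Lemma 5(ii) give
$$\varepsilon|\tau-\tilde\tau|\le C\varepsilon h(\Delta/h)^r\le C\Delta^r.$$
If $\Delta>\rho$, then (19), the second bound in Lemma 5(ii), and (18) give
$$\varepsilon|\tau-\tilde\tau|\le Ch^{r+1-n}\rho^{n-1}(\Delta/\rho)^{\bar q}\le C\Delta^{\bar q}\le C\Delta^r,$$
since $\Delta\le C$. This proves (23). It also shows that $|\psi|\le C$ on $Z$.

Let $P_{\tilde x}$ be the Taylor polynomial of $\psi$ of degree $p$ at $\tilde x$. We use Whitney's extension theorem [25, Chapter VI, Theorem 4] in the following form. Suppose that, on a closed set $Z$,
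$$\|D^j\psi(x)\|\le C,\qquad \|D^j(\psi-P_{\tilde x})(x)\|\le C\|x-\tilde x\|^{r-j}\qquad(0\le j\le p).$$
Then $\psi|_Z$ has an extension $f_1$ with $\|f_1\|_r\le C'$, where $C'$ depends only on $C,n,r$.

The first condition has been verified. For $\Delta<c_1h$, Taylor's formula and (22) bound the remainder by $Ch^{r-p-1}\Delta^{p+1-j}\le C\Delta^{r-j}$. For $\Delta\ge c_1h$, each term containing a derivative of order $i\ge1$ is at most $Ch^{r-i}\Delta^{i-j}\le C\Delta^{r-j}$, and (23) handles the difference of values. Thus $f_1$ exists.

Choose a smooth cutoff $\chi$ supported in $\Omega$, equal to $1$ at distance at least $D_0\rho$ from $\partial\Omega$, with $\|D^j\chi\|\le C\rho^{-j}$. Put $f_2(X(\xi))=\chi(\xi)\lambda z^2/2$, and extend $f_2$ by zero. Then $\|D^jf_2\|\le C\rho^{r-j}$ for $0\le j\le p+1$, which implies $\|f_2\|_r\le C$.

Finally, let $f_3\ge0$ be a smooth coercive function, independent of $\varepsilon$, that vanishes on a ball containing $X(\Omega)$. Set $f=f_1+f_2+f_3$. Then $f\circ X=G$ on $X^{-1}(Z)$. For every $x_0\in Z$, Assumptions 1 and 2 hold with $R$ and $M$ independent of $\varepsilon$.

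*Step 4: the iterates.* Consider a point $x=X(\xi)$ with
$$\lambda|z|=\kappa\varepsilon,\qquad \|v\|\le\eta h,\qquad 2h\le\tau\le S-2h,\tag{24}$$
and put $\omega=\nabla f(x)$. By (21),
$$\nabla G(\xi)=\varepsilon\big(-\Gamma'(\tau),\ \kappa\operatorname{sign}z\big)+O(\eta\varepsilon).$$
For $0\le l\le3/\lambda$, the step $-l\omega$ has length $O(\eta^3h)$ by (18). It therefore stays in the interior of $Z$ when $\eta$ is small. By (19) and Taylor's formula,
$$X^{-1}(x-l\omega)=\xi-l\nabla G(\xi)+O(\eta^3l\varepsilon).\tag{25}$$
The last coordinate is $(1-l\lambda)z+O(\eta^3\varepsilon/\lambda)$. By continuity, it equals $-z$ for some $l=(2+O(\eta^3))/\lambda$. We take this step and mark the new quantities by a plus sign.

Since $v^\top\nabla\varphi=\varepsilon\|v\|^2/h$, formula (25) gives
$$\|v_+\|^2=(1-2l\varepsilon/h)\|v\|^2+O(\eta^3l\varepsilon h),\qquad \tau_+=\tau+(1+O(\eta))l\varepsilon.$$
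For small $\eta$, we have $2l\varepsilon/h<1$, and the first error term is at most $2\eta^2l\varepsilon h$. Hence $\|v_+\|\le\eta h$. Thus (24) persists until $\tau$ exceeds $S-2h$.

During the step, $\nabla\varphi$ changes by $O(\eta^3\varepsilon)$ and $DX$ changes by $O(\eta^3)$. The last component of $\nabla G$ changes sign, and $z^2$ is unchanged. Therefore
$$f(x)-f(x_+)=(1+O(\eta))l\varepsilon^2,\qquad \omega_+^\top\omega=(1-\kappa^2+O(\eta))\varepsilon^2,$$
and both $\|\omega\|^2$ and $\|\omega_+\|^2$ equal $(1+\kappa^2+O(\eta))\varepsilon^2$.

For small $\eta$, the first Wolfe condition for the direction $-\omega$ follows from (17). The second holds because $\omega_+^\top\omega<0$. Both gradient norms exceed $\varepsilon$. Moreover, since $\lambda\le\lambda_0$,
$$t\,\omega_+^\top(x_+-x)=\frac{2t}{\lambda}\big(\kappa^2-1+O(\eta)\big)\varepsilon^2\ge\|\omega_+\|^2.$$
Fix $\eta$ small enough for all these conclusions. The numerator in (3) is then nonpositive. By (2), the next direction is $-\omega_+$ for every value of $\beta_k$.

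Start from $\tau=2h$, $v=0$ and $z=\kappa\varepsilon/\lambda$. By induction, Algorithm 1 can take these steps until $\tau>S-2h$. Each advances $\tau$ by at most $3\varepsilon/\lambda$. By (20), $S/h\to\infty$ as $\varepsilon\to0$, so the number of steps is at least
$$\frac{cS\lambda}{\varepsilon}\ge\frac{c\,h^{2-n}\rho^{r-3}}{\varepsilon\,\ell(\varepsilon)}\ge\frac{c\,\varepsilon^{-\alpha}}{\ell(\varepsilon)}.$$
The last inequality follows from the definitions of $h$, $\rho$ and $\alpha$, as in (6). □

**Remark 2.** The constructed iterates are those of steepest descent with Wolfe steps. The same lower bound therefore holds for that method, and for Algorithm 1 with $t=0$ and $\beta_k\equiv0$. The function depends on $\varepsilon$, and the theorem does not assert that every choice of Wolfe steps is slow.

## 4 | A RESTARTED HYBRID CG METHOD

### 4.1 | Algorithm framework and properties

The zigzag in Section 3 keeps the exponent of Algorithm 1 at or above $1$. To go below $1$, we restart with the cubic step of Nesterov and Polyak [12], using gradient differences as in [13]. This step requires $n$ additional gradients for the differences and storage for an $n\times n$ matrix.

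**Assumption 3.** The Hessian of $f$ is Lipschitz on $\mathbb R^n$ with a known constant $M_2>0$.

**Algorithm 2.** Given $x_0$ and $\varepsilon\in(0,1]$, repeat the following cycle. Stop as soon as an iterate has gradient norm at most $\varepsilon$.

1. Perform $n$ iterations of Algorithm 1 from the current point, reaching $x$.
2. Approximate $\nabla^2f(x)$ by forward differences of $\nabla f$ with increment $\frac12\sqrt{\varepsilon/(nM_2)}$. Let $H$ be the symmetric part of this approximation.
3. Move to $y=x+s$, where $s$ minimizes $\nabla f(x)^\top s+\frac12s^\top Hs+\frac{M_2}2\|s\|^3$.

The following decrease estimate is standard.

**Lemma 6.** *Under Assumption 3, if $\|\nabla f(y)\|>\varepsilon$, then*
$$f(x)-f(y)\ge\frac{\|\nabla f(y)\|^{3/2}}{48\sqrt{M_2}}.$$

*Proof.* The choice of increment gives $\|H-\nabla^2f(x)\|\le\zeta:=\sqrt{M_2\varepsilon}/4$. At $s$, the model is nonpositive and its gradient vanishes. Taylor's formula therefore yields
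$$f(x)-f(y)\ge\frac{M_2}3\|s\|^3-\frac\zeta2\|s\|^2,\qquad \|\nabla f(y)\|\le\zeta\|s\|+2M_2\|s\|^2.$$
The second inequality forces $\|s\|\ge\frac12\sqrt{\varepsilon/M_2}$, so $\zeta\le M_2\|s\|/2$. Hence $f(x)-f(y)\ge M_2\|s\|^3/12$ and $\|\nabla f(y)\|\le\frac52M_2\|s\|^2$. Combining these bounds proves the claim. □

### 4.2 | Convergence rate analysis

**Theorem 4.** *Let Assumptions 1–3 hold with $r\ge3$. Then Algorithm 2 stops within*
$$C\varepsilon^{-\min\left\{\frac32,\ \frac12+\frac{n-1}{r-1}\right\}}$$
*iterations, where $C$ depends only on $n,r,R,M,M_2$.*

*Proof.* Let $y_1,y_2,\dots$ be the endpoints of the cycles that do not stop. They lie in $\mathcal L$. With $y_0=x_0$, Lemma 6 gives
$$f(y_{j-1})-f(y_j)\ge c\|\nabla f(y_j)\|^{3/2}.$$
Summation gives the exponent $3/2$. It also shows that at most $C$ endpoints have gradient norm above $1$.

Let $\varepsilon'\in[\varepsilon,1]$ and $h=(\varepsilon')^{1/(r-1)}$. The values $f(y_j)$ with $\varepsilon'<\|\nabla f(y_j)\|\le2\varepsilon'$ are separated by at least $c(\varepsilon')^{3/2}$. By Lemma 3, they lie in at most $Ch^{-n}$ intervals of length $\varepsilon'h$. Since $r\ge3$, we have $h\ge\sqrt{\varepsilon'}$. Their number is therefore at most
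$$Ch^{-n}\big(1+h/\sqrt{\varepsilon'}\big)\le C(\varepsilon')^{-\frac12-\frac{n-1}{r-1}}.$$
Sum over $\varepsilon'=2^i\varepsilon\le1$, $i\ge0$. Each cycle has at most $n+1$ iterations, which proves the theorem. □

## 5 | CONCLUSIONS

On bounded level sets in fixed dimension, the conclusion $\liminf\|\omega_k\|=0$ of [4] can be replaced by the bound $O(\varepsilon^{-\alpha(n,r)})$ on the number of iterates with gradient norm above $\varepsilon$. The algorithm and its line search are unchanged. The exponent is below $2$ when $r>\max\{2,n-1\}$ and tends to $1$ as $r\to\infty$. For $\sigma_1<1/2$ and $t>0$, it is exact in the worst case. Under Assumption 3, the cubic restart gives an exponent that tends to $1/2$.

These results are theoretical, and we report no numerical experiments. Three questions remain. (i) Which of the logarithmic factors in Theorem 3 are necessary? (ii) How must the constants grow with $n$ and $r$? (iii) Can a practical rule for choosing among Wolfe steps achieve an exponent below $\alpha$ with $O(n)$ storage?
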